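# Sharp Limits on Hole Size for Image Inpainting via Patch Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, Li and Yin gave a restoration guarantee for inpainting an $N\times N$ image by minimizing the nuclear norms of groups of $N_p$ patches of size $n\times n$. It requires random samples, and patches and groups comparable in size to the image. We determine, up to absolute constants, how far exact restoration by this program can extend to small patches and to missing sets made of $n\times n$ blocks. Suppose that an image with nonzero objective value is restored, with fixed groups, at every cyclic position of the missing set. Then some flow carries one unit out of each missing block with maximum $O(\sqrt{N_p})$ and mean square $O(1)$. No rank or incoherence assumption is needed. Conversely, when $4\mid n$, we construct images and groups for which this condition, with smaller constants, is sufficient. Hence, for $4\mid n\mid N$ and large $N/n$ and $N_p$, the largest square hole that the program can fill at every position has side of order $\min\{n\sqrt{N_p},\sqrt{nN}\}$.

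## 1. Introduction

Image inpainting asks for the values of an image on a set of lost pixels. Many patch-based methods collect similar patches into matrices and require these matrices to have low rank [6, 7]. Their appeal is that information can reach the damaged region from distant parts of the image. A natural measure of this ability is the size of the hole that a method can fill.

Cai, Choi, Li and Yin [2] analyzed the convex form of this model. Given an $N\times N$ image $z^*$ observed on a set $\Lambda$, they solve

$$
\min_z\ J(z):=\sum_{k=1}^K\|\mathcal H_k(z)\|_*\quad\text{subject to}\quad z=z^*\text{ on }\Lambda, \tag{1.1}
$$

where the columns of $\mathcal H_k(z)$ are the $N_p$ patches of size $n\times n$ in the $k$th group. Their theorem gives exact restoration from $O(M\nu\bar r\log^2N)$ independent uniform samples. Here $\bar r$ is the average rank of a group, $\nu$ is an incoherence constant, and $M$ measures how unevenly the pixels are used. The theorem assumes that $n^2$ and $N_p$ are comparable to $N^2$.

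Occlusions and lost transmission blocks fall outside this setting, since they can erase many whole patches. Our goal is to find how far any guarantee for (1.1) can go for such damage. We show that the answer is governed by a flow problem on the grid of $n\times n$ blocks. In particular, no choice of image and fixed groups with $J(z^*)>0$ allows (1.1) to fill all square holes of side

$$
C\min\big\{n\sqrt{N_p},\ \sqrt{nN}\big\}. \tag{1.2}
$$

We also construct examples that attain this order.

### 1.1. Key observation and overview of related works

Multiply the image by a function that dips slowly inside the hole. On each patch this function is almost constant, so it shortens a column of $\mathcal H_k$ while barely turning it. Shortening lowers the nuclear norm, and turning raises it.

As a heuristic, take a constant image, one group containing all patches, and a hole of side $L$. The two effects have orders $nL^2/N$ and $n^2$, which balance at $L=\sqrt{nN}$. We make this comparison rigorous for arbitrary images and groups. The closest earlier work is the following.

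- *Deterministic masks.* With one group containing all patches, (1.1) is the convolution nuclear norm minimization of Liu and Zhang [11]. Assuming only incoherence, they restore any set of fewer than $n^2/(4\nu r)$ missing pixels, where $r$ is the rank. A variant with prelearned filters [10] improves the constant but still allows less than one patch to be lost. For well-conditioned sums of plane waves of any rank, Example 4.4 allows a square hole with area of order $nN$. Gillard and Usevich [5] study missing values at the end of a time series, and [15] gives random-sampling guarantees for reflective boundaries.

- *Geometry of the hole.* The width of the gap is known to control variational inpainting [3] and wavelet and shearlet inpainting [9]. For (1.1), both the width and the length matter.

- *Flows and cutoffs.* The least maximum of a draining flow is the reciprocal of a Cheeger constant [13], and its least energy is a torsional rigidity [12]. Flows also give recovery conditions for total variation minimization on graphs [8]. Our criterion asks one flow to satisfy both bounds. Testing a minimizer against a cutoff of itself is the idea behind Caccioppoli's inequality [4].

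We know of no earlier bound on the hole size for (1.1) that holds for all images and groups.

### 1.2. Organization and notation of paper

Section 2 states the results and Section 3 proves them. Section 4 constructs the examples, and Section 5 lists open questions.

We write $[n]=\{0,\dots,n-1\}$. Images are real functions on $\Omega=\mathbb Z_N^2$, where $N=bn$ for an integer $b\ge4$. The patch of $z$ at $l\in\Omega$ is $z_l=(z(l+a))_{a\in[n]^2}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants.

The *blocks* are $B_q=nq+[n]^2$ for $q\in\mathbb Z_b^2$. A function on $\mathbb Z_b^2$ is also regarded as an image that is constant on each block. Throughout, $S$ is a nonempty proper subset of $\mathbb Z_b^2$, and $D_S=\bigcup_{q\in S}B_q$.

## 2. Model and main results

The groups $\Omega_1,\dots,\Omega_K\subseteq\Omega$ have $N_p$ elements each and may overlap or repeat. The matrix $\mathcal H_k(z)$ has columns $z_l$ for $l\in\Omega_k$. Discarding the patches that cross the image boundary amounts to a particular choice of groups. For noisy data $y$ on $m$ pixels, the program of [2] is

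$$
\min_z J(z)\quad\text{subject to}\quad\|\mathcal P_\Lambda z-y\|_2\le\sqrt m\,\delta, \tag{2.1}
$$

where $\mathcal P_\Lambda$ is restriction to $\Lambda$. It contains (1.1) as the case $\delta=0$.

Let $c_\omega$ be the number of occurrences of the pixel $\omega$ in all the matrices, and put $M=c_{\max}/c_{\min}$. Let $\mathcal H_k(z^*)=U_k\Sigma_kV_k^T$ be a compact SVD of rank $r_k$. The average rank and the effective rank are

$$
\bar r=\frac1K\sum_kr_k,\qquad r_{\rm e}=\Big(\frac{J(z^*)}{\sum_k\|\mathcal H_k(z^*)\|_F}\Big)^2\ge1 .
$$

The constant $\nu$ of [2] is the least number such that the rows of all $U_k$ and $V_k$ have squared norms at most $\nu\bar r/n^2$ and $\nu\bar r/N_p$, respectively.

A *flow* $f=(f_1,f_2)$ assigns a real number $f_i(q)$ to the edge from $q$ to $q+e_i$ in $\mathbb Z_b^2$. Its norms are taken over all $2b^2$ edges. We set

$$
\nabla_ig(q)=g(q+e_i)-g(q),\qquad \operatorname{div}f(q)=\sum_{i=1}^2\big(f_i(q)-f_i(q-e_i)\big),
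$$

so that $\langle g,\operatorname{div}f\rangle=-\langle\nabla g,f\rangle$.

**Definition 2.1.** A flow *drains* $S$ if $\operatorname{div}f=1$ on $S$. For $s>0$, let

$$
\theta_s(S)=\min_{f\text{ drains }S}\ \max\Big\{\frac{\|f\|_\infty}{\sqrt s},\ \frac{\|f\|_2}{b}\Big\}.
$$

The next assumption is used only for the positive result.

**Assumption 2.2.** Let $n=4p$ and $w\mid p$, and let $\Gamma=w\mathbb Z^2/N\mathbb Z^2$. Each $\Omega_k$ is a union of $s$ *cells* $t+[w]^2$ with $t\in\Gamma_k\subseteq\Gamma$, so $N_p=sw^2$. There are $\kappa,\eta,\gamma\ge1$ with the following properties.

(a) There are images $\psi_1,\dots,\psi_{r_0}$ such that, on every $p\times p$ square $A$,
$$\|\alpha\|_2\le\Big\|\sum_j\alpha_j\psi_j\Big\|_{\ell_2(A)}\le\kappa\|\alpha\|_2\qquad(\alpha\in\mathbb R^{r_0}).$$
For each $k$ and $t\in\Gamma_k$, the span of their patches at $t$ contains the range of $U_k$.

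(b) The rows of $V_k$ indexed by any one cell form a matrix of spectral norm at most $\sqrt{\eta/s}$.

(c) Every $t\in\Gamma$ lies in exactly $R\ge1$ of the sets $\Gamma_k$. For every $t\in\Gamma$ and every $n\times n$ square $B$,
$$\sum_{k:\,t\in\Gamma_k}\big|(\Gamma_k\setminus\{t\})\cap B\big|\le\gamma Rs/b^2 .$$

**Remark 2.3.** Part (a) says that the groups come from a family of textures that is equally visible everywhere. For $w=1$, part (b) is the incoherence of $V_k$ assumed in [2], with $\eta=\nu\bar r$. Part (c) says that the partners of each patch are spread over the image, and it implies $M=1$. Parts (a) and (c) are additional to the hypotheses of [2].

Our first result is the lower bound.

**Theorem 2.4.** *Let the groups be arbitrary, and let $J(z^*)>0$.*

1. *If $z^*$ solves (1.1) with $\Lambda=\Omega\setminus(D_S+\tau)$ for every $\tau\in\Omega$, then*
$$\theta_{N_p}(S)\le\theta_{N_p/r_{\rm e}}(S)\le85 .$$

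2. *Suppose that $M<\infty$ and $\max_l\|z_l^*\|_2\le\kappa_0\min_l\|z_l^*\|_2$. If $z^*$ solves (1.1) for a single set $\Lambda$ disjoint from $D_S$, then*
$$\theta_{N_p/\bar r}(S)\le85\,\kappa_0^2M\sqrt{\bar r}.$$

The second result bounds the error from below.

**Theorem 2.5.** *Let $M<\infty$, let $\Lambda\cap D_S=\emptyset$, and let $z^*$ be feasible for (2.1). Let $d(q)$ be the $\ell_\infty$ distance in $\mathbb Z_b^2$ from $q$ to the complement of $S$. For every solution $z$ of (2.1) and every integer $d_0\ge1$,*

$$
\|z-z^*\|_2^2\ge\frac1{2M}\sum_{\omega\in\Omega:\,d(\omega)>d_0}z^*(\omega)^2-\|z^*\|_\infty^2\min\Big\{\frac{600\sqrt{N_p}\,|D_S|}{d_0},\ \frac{3400\sqrt{\bar r}\,N^2}{d_0^2}\Big\}.
$$

The third result is a converse to Theorem 2.4.

**Theorem 2.6.** *Under Assumption 2.2, $z^*$ is the unique solution of (1.1) whenever the missing pixels lie in a translate of a set $D_S$ with*

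$$
\theta_s(S)\le\frac{10^{-4}}{\kappa\sqrt{\gamma\eta}} .
$$

Example 4.2 has $\kappa=\eta=1$, $\gamma=4$ and $s=N_p/r_{\rm e}$. For that image and those groups, Theorems 2.4(1) and 2.6 match up to an absolute constant for all $S$ simultaneously. For squares, this gives the following.

**Corollary 2.7.** *Let $L<N$ be a positive multiple of $n$.*

1. *If $J(z^*)>0$ and $z^*$ solves (1.1) for every position of an $L\times L$ hole, then*
$$L\le C\min\big\{n\sqrt{N_p/r_{\rm e}},\ \sqrt{nN}\big\}.$$

2. *Let $4w\mid n$ and $N_p=sw^2$ for an integer $2\le s\le N^2/w^2$. There are an image and groups with $r_{\rm e}=\bar r=w^2$ and $\nu=M=1$ such that (1.1) uniquely restores every $L\times L$ hole with*
$$L\le c\min\big\{n\sqrt{N_p/r_{\rm e}},\ \sqrt{nN}\big\}.$$

3. *If, in part 1, each $\Omega_k$ lies in a $W\times W$ square, then $L\le C(\sqrt{nW}+n)$.*

*Parts 1 and 2 also hold for $L\times N$ stripes, with $(n^2N)^{1/3}$ in place of $\sqrt{nN}$.*

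We note three consequences.

First, Theorems 2.4(2) and 2.5 concern a single mask, so they allow groups chosen from the observed data, as in the experiments of [2]. Corollary 2.7(3) quantifies the cost of restricting fixed groups to a search window.

Second, the failure beyond (1.2) is large. Suppose that $|z^*|\ge\frac12\|z^*\|_\infty$ on a square $D_S$ of side $L\ge4n$. With $d_0=\lfloor L/(4n)\rfloor$, at least a quarter of the hole has $d>d_0$. Hence

$$
\frac{\|z-z^*\|_2^2}{L^2\|z^*\|_\infty^2}\ge\frac1{32M}-C\min\Big\{\frac{n\sqrt{N_p}}L,\ \sqrt{\bar r}\Big(\frac{nN}{L^2}\Big)^2\Big\}.
$$

For bounded $M$ and $\bar r$, the error is therefore comparable to the whole content of the hole once $L$ is a large multiple of (1.2).

Third, the large patches in [2] are needed. Suppose that $1\le m\le b^2/2$ pixels are observed, and let $S$ consist of the blocks containing none of them. A draining flow carries at least $b^2/2$ units across at most $4m$ edges, so $\theta_s(S)\ge b/(4\sqrt m)$. For bounded $\kappa_0$, $M$ and $\bar r$, Theorem 2.4(2) shows that exact restoration needs at least a constant times $N^2/n^2$ samples, wherever they are placed.

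## 3. Proofs of the main results

For an image $x$, write $X_k=\mathcal H_k(x)$. For $l\in\Omega_k$, define the *mass* $\mu_{k,l}$ as the diagonal entry of $(X_k^TX_k)^{1/2}$ indexed by $l$. Let $X_k[v]$ be the matrix obtained by multiplying column $l$ of $X_k$ by $v(l)$. Sums over $k,l$ run over the pairs with $l\in\Omega_k$.

**Observation 3.1.**

1. We have $\mu_{k,l}\ge0$, $\sum_l\mu_{k,l}=\|X_k\|_*$ and $\|x_l\|_2^2\le\|X_k\|\mu_{k,l}$.
2. We have $\|X_k[v]\|_*\le\sum_l|v(l)|\,\|x_l\|_2$. If $|v|\le v'$, then $\|X_k[v]\|_*\le\|X_k[v']\|_*$.
3. We have $\|X_k[v]\|_*^2\le\|X_k\|_*\sum_l\mu_{k,l}v(l)^2$.
4. The number of pairs $(k,l)$ with $l\in B_q$ lies between $c_{\min}$ and $c_{\max}$. In particular, $KN_p\le b^2c_{\max}$.

*Proof.* Write $X_k=U\Sigma V^T$, so that $\mu_{k,l}=(V\Sigma V^T)_{ll}$. Part 1 follows by taking traces and using $\Sigma^2\preceq\|X_k\|\Sigma$. Part 2 follows from the triangle inequality and the fact that a diagonal contraction does not increase the nuclear norm. For part 3, apply $\|AB\|_*\le\|A\|_F\|B\|_F$ to $A=U\Sigma^{1/2}$ and $B=\Sigma^{1/2}V^T\operatorname{diag}(v)$. For part 4, the patches containing the pixel $nq+(n-1,n-1)$ are exactly those with $l\in B_q$. ∎

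Put $Q(q)=q+\{-1,0,1,2\}^2$. For a function $g$ on $\mathbb Z_b^2$, we denote its local oscillation by

$$
G(q)=\max_{Q(q)}g-\min_{Q(q)}g .
$$

The following lemma is the rigorous form of the key observation.

**Lemma 3.2.** *Suppose that $J(x)\le J(x+h)$ for all $h$ supported in $D_S$. Then every $g$ vanishing off $S$ satisfies*

$$
\sum_{k,l}\mu_{k,l}\,g(l)\le5\sum_k\|X_k[G]\|_* . \tag{3.1}
$$

*Proof.* Set $\tilde g(q)=g(q)$ if $q-\{0,1\}^2\subseteq S$, and $\tilde g(q)=0$ otherwise. In both cases, $\tilde g(q)$ is a value that $g$ takes on $q-\{0,1\}^2$.

Let $\phi$ be bilinear on each square $nq+[0,n]^2$, with $\phi(nq)=\tilde g(q)$. If $q\notin S$, all four corner values vanish. Thus $\phi$, restricted to the pixels, is supported in $D_S$.

Fix $l\in B_q$ and put $\Phi_l(a)=\phi(l+a)-g(q)$ for $a\in[n]^2$. Only the corners indexed by $q+\{0,1,2\}^2$ are involved, and their values are values of $g$ on $Q(q)$. Hence $|\Phi_l|\le G(q)$. Its first differences are bounded by $G(q)/n$, and its mixed second differences by $2G(q)/n^2$.

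Telescoping in both coordinates gives

$$
\Phi_l(a)=\sum_{a'\in[n]^2,\ a'\le a}\beta_{a'}(l),\qquad|\beta_{a'}(l)|\le m_{a'}G(l),
$$

where the order is coordinatewise. The weight $m_{a'}$ is $1$ at the origin, $1/n$ elsewhere on the two axes, and $2/n^2$ off the axes. These weights sum to at most $5$.

Let $P_{a'}$ be the coordinate projection onto the rows $a\ge a'$. Then

$$
\mathcal H_k(\phi x)=X_k[g]+E_k,\qquad E_k=\sum_{a'}P_{a'}X_k[\beta_{a'}],
$$

and Observation 3.1(2) gives $\|E_k\|_*\le5\|X_k[G]\|_*$. For $\varepsilon>0$, Observation 3.1(3) and the AM–GM inequality give

$$
J(x)\le J(x-\varepsilon\phi x)\le\frac12J(x)+\frac12\sum_{k,l}\mu_{k,l}\big(1-\varepsilon g(l)\big)^2+5\varepsilon\sum_k\|X_k[G]\|_* .
$$

Subtract $J(x)=\sum_{k,l}\mu_{k,l}$, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

We next convert inequalities for test functions into a flow. Norms of functions on $\mathbb Z_b^2$ count each block once.

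**Lemma 3.3.** *Suppose that*

$$
\sum_qg(q)\le\lambda\big(\sqrt s\,\|u\|_1+b\|v\|_2\big) \tag{3.2}
$$

*for all $g,u,v\ge0$ on $\mathbb Z_b^2$ such that $g$ vanishes off $S$ and $G\le u+v$. Then $\theta_s(S)\le17\lambda$.*

*Proof.* Let $g$ be any real function vanishing off $S$, and let $\nabla g=\alpha+\beta$. Let $u(q)$ and $v(q)$ be the sums of $|\alpha|$ and $|\beta|$ over the $24$ edges of the $4\times4$ grid $Q(q)$. The local oscillation of $|g|$ is at most $u+v$.

Each edge lies in $12$ of these grids, so $\|u\|_1=12\|\alpha\|_1$ and $\|v\|_2\le\sqrt{288}\,\|\beta\|_2$. Applying (3.2) to $|g|$ gives

$$
\Big|\sum_qg(q)\Big|\le17\lambda\,\mathcal N(\nabla g),\qquad \mathcal N(\zeta):=\inf_{\zeta=\alpha+\beta}\big(\sqrt s\,\|\alpha\|_1+b\|\beta\|_2\big).
$$

By the Hahn–Banach theorem, the functional $\nabla g\mapsto\sum_qg(q)$ extends to a functional $\zeta\mapsto-\langle\zeta,f\rangle$ on all flows, bounded by $17\lambda\mathcal N(\zeta)$. Then $f$ drains $S$, and the bound gives $\|f\|_\infty\le17\lambda\sqrt s$ and $\|f\|_2\le17\lambda b$. ∎

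### 3.1. Necessity of the flow condition

*Proof of Theorem 2.4.* Take $x=z^*$, and let $g,u,v$ be as in Lemma 3.3. By Observation 3.1(2),

$$
\|X_k[G]\|_*\le\sum_lu(l)\|z_l^*\|_2+\|X_k[v]\|_* . \tag{3.3}
$$

*Part 1.* Apply Lemma 3.2 with the block grid translated by $\tau$, and average over $\tau\in\Omega$. For each fixed $l$, the block containing $l-\tau$ is uniformly distributed. By (3.3), Observation 3.1(3) and Jensen's inequality,

$$
\frac{J(z^*)}{b^2}\sum_qg(q)\le\frac{5\|u\|_1}{b^2}\sum_{k,l}\|z_l^*\|_2+\frac{5\|v\|_2}{b}J(z^*).
$$

Cauchy–Schwarz gives

$$
\sum_{k,l}\|z_l^*\|_2\le\sqrt{N_p}\sum_k\|X_k\|_F=\sqrt{N_p/r_{\rm e}}\;J(z^*).
$$

Thus (3.2) holds with $\lambda=5$ and $s=N_p/r_{\rm e}$. Lemma 3.3 gives the bound $85$. The other inequality holds because $\theta_s$ is nonincreasing in $s$.

*Part 2.* Normalize so that $\max_l\|z_l^*\|_2=1$. Then $\|X_k\|\le\sqrt{N_p}$, so $\mu_{k,l}\ge\kappa_0^{-2}N_p^{-1/2}$. Since $X_k[v]$ has rank at most $r_k$, Observation 3.1(4) gives

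$$
\sum_k\|X_k[v]\|_*\le\sum_k\sqrt{r_k}\,\|X_k[v]\|_F\le\sqrt{K\bar r\,c_{\max}}\,\|v\|_2\le c_{\max}\,b\sqrt{\bar r/N_p}\,\|v\|_2 .
$$

Now (3.1) and (3.3) yield

$$
\frac{c_{\min}}{\kappa_0^2\sqrt{N_p}}\sum_qg(q)\le5c_{\max}\Big(\|u\|_1+b\sqrt{\bar r/N_p}\,\|v\|_2\Big).
$$

This is (3.2) with $\lambda=5\kappa_0^2M\sqrt{\bar r}$ and $s=N_p/\bar r$. ∎

### 3.2. Size of the error

*Proof of Theorem 2.5.* By scaling, assume $\|z^*\|_\infty=1$. Take $x=z$, which satisfies the hypothesis of Lemma 3.2. Put

$$
h=z-z^*,\qquad\sigma=n\sqrt{N_p},\qquad\mu_0=\sum_{k,l:\,d(l)\ge d_0}\mu_{k,l}.
$$

If $\|\mathcal H_k(h)\|_F>\sigma$, then $\sum_{l\in\Omega_k}\|z_l^*\|_2^2\le\sigma^2\le\|\mathcal H_k(h)\|_F^2$. Otherwise $\|X_k\|\le2\sigma$, and Observation 3.1(1) gives $\|z_l^*\|_2^2\le2\|h_l\|_2^2+4\sigma\mu_{k,l}$ for $l\in\Omega_k$.

A pixel with $d>d_0$ lies only in patches with $d(l)\ge d_0$. Summing over these patches in all groups, we obtain

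$$
c_{\min}\sum_{d(\omega)>d_0}z^*(\omega)^2\le2c_{\max}\|h\|_2^2+4\sigma\mu_0 .
$$

It remains to bound $2\sigma\mu_0/c_{\max}$ by each of the two terms in the minimum.

*First term.* We may assume $\|h\|_2^2\le|D_S|=n^2|S|$, since otherwise the theorem is immediate. Take $g=d$. Then $G\le3$, and $G$ is nonzero on at most $16|S|$ blocks. These blocks contain at most $16|S|c_{\max}$ pairs $(k,l)$. By (3.1), Observation 3.1(2) and Cauchy–Schwarz,

$$
d_0\mu_0\le15\sum_{k,l:\,G(l)\ne0}\big(n+\|h_l\|_2\big)\le15c_{\max}\big(16n|S|+4\sqrt{|S|}\,\|h\|_2\big)\le300\,n|S|c_{\max}.
$$

Hence $2\sigma\mu_0/c_{\max}\le600\sqrt{N_p}\,|D_S|/d_0$.

*Second term.* Take $g=d^2$. Since $|d-d(q)|\le2$ on $Q(q)$, we have $G\le8d+4$. Put $I=\sum_{k,l}\mu_{k,l}d(l)^2$. By (3.1), Observation 3.1(3) and Cauchy–Schwarz,

$$
I\le5\sqrt{J(z)}\,\big(8\sqrt I+4\sqrt{J(z)}\big),
$$

which implies $I\le1700J(z)$. Feasibility of $z^*$ gives $J(z)\le J(z^*)\le\sigma K\sqrt{\bar r}$. Also $d_0^2\mu_0\le I$ and $K\sigma^2\le N^2c_{\max}$. Therefore $2\sigma\mu_0/c_{\max}\le3400\sqrt{\bar r}\,N^2/d_0^2$. ∎

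### 3.3. Exact recovery

Let Assumption 2.2 hold, and let $h\ne0$ be supported in $D_S+\tau$. In this subsection, $B_q$ denotes the translated block $\tau+nq+[n]^2$.

Put $\theta=\theta_s(S)$, let $f$ attain this value, and define

$$
S^+=S-\{0,1,2\}^2,\qquad F=|f_1|+|f_2|+\mathbf 1_{S^+}.
$$

Since $f$ drains $S$, we have $1\le4\|f\|_\infty$ and $|S|\le\|\operatorname{div}f\|_2^2\le8\|f\|_2^2$. Together with $|S^+|\le9|S|$, this gives

$$
\|F\|_\infty\le6\theta\sqrt s,\qquad\|F\|_2\le10\theta b. \tag{3.4}
$$

For $t\in\Gamma$, let $H_t$ have columns $h_l$ for $l\in t+[w]^2$. It vanishes unless the block containing $t$ is in $S^+$. Let $\Psi_t$ have as columns the patches of the $\psi_j$ at $t$, and set

$$
\rho(t)=\min_A\|H_t-\Psi_tA\|_* .
$$

The flow lets us control $h$ by these residuals.

**Lemma 3.4.** $\displaystyle\sum_{t\in\Gamma}\|H_t\|_*\le133\kappa\sum_{t\in\Gamma}F(t)\rho(t)$.

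*Proof.* Let $A_t$ attain $\rho(t)$. A superscript $\circ$ denotes restriction to the rows in $[p]^2$. By (a), the pseudoinverse $(\Psi_t^\circ)^\dagger$ is a left inverse of norm at most $1$, and $\|\Psi_t\|\le4\kappa$. Put

$$
\xi(t)=\|(\Psi_t^\circ)^\dagger H_t^\circ\|_* .
$$

For $j\in[4]^2$, the rows of $H_t-\Psi_tA_t$ in $pj+[p]^2$ form the matrix $H^\circ_{t+pj}-\Psi^\circ_{t+pj}A_t$. Hence $\big|\xi(t+pj)-\|A_t\|_*\big|\le\rho(t)$. It follows that

$$
|\xi(t+pj)-\xi(t)|\le2\rho(t),\qquad\|H_t\|_*\le4\kappa\xi(t)+5\kappa\rho(t). \tag{3.5}
$$

Fix a residue class of $\Gamma$ modulo $p$. It meets $B_q$ in the $16$ points $t_q+pj$, $j\in[4]^2$, where $t_q$ has offset in $[p]^2$ within $B_q$. Define

$$
g(q)=\xi(t_q),\qquad\Delta(q)=\sum_{j\in[4]^2}\rho(t_q+pj).
$$

The matrix $H^\circ_{t_q}$ involves only offsets at most $2p+w-3<n$, hence only pixels of $B_q$. Thus $g$ vanishes off $S$. Since $t_{q+e_i}=t_q+4pe_i$, four applications of (3.5) give $|\nabla_ig(q)|\le2\Delta(q)$. Therefore

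$$
\sum_qg(q)=-\langle\nabla g,f\rangle\le2\sum_q\big(|f_1(q)|+|f_2(q)|\big)\Delta(q).
$$

By (3.5) again,

$$
\sum_{j\in[4]^2}\|H_{t_q+pj}\|_*\le64\kappa\big(g(q)+2\Delta(q)\big)+5\kappa\Delta(q).
$$

Since $\Delta$ vanishes off $S^+$, the sum of this over $q$ is at most $133\kappa\sum_qF(q)\Delta(q)$. Summing over the residue classes proves the lemma. ∎

*Proof of Theorem 2.6.* Put $Z_k=(I-U_kU_k^T)\mathcal H_k(h)$. The subdifferential of the nuclear norm at $U\Sigma V^T$ consists of the matrices $UV^T+Y$ with $U^TY=0$, $YV=0$ and $\|Y\|\le1$ [14]. Hence

$$
J(z^*+h)-J(z^*)\ge\sum_k\langle U_kV_k^T,\mathcal H_k(h)\rangle+\sum_k\|Z_k(I-V_kV_k^T)\|_* . \tag{3.6}
$$

By (b) and (c), the first sum is at least $-R\sqrt{\eta/s}\sum_t\|H_t\|_*$.

Set $T=16\theta\sqrt{\gamma s}$, and call $k$ *good* if $\sum_{t\in\Gamma_k}F(t)^2\le T^2$. Fix $t\in\Gamma$. By (c) and (3.4), the average of $\sum_{t'\in\Gamma_k\setminus\{t\}}F(t')^2$ over the $R$ groups containing $t$ is at most $100\gamma\theta^2s$. Also $F(t)^2\le36\theta^2s$. Since $200+36\le256$, Markov's inequality shows that at least $R/2$ of these groups are good.

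Let $k$ be good. Every cell with $H_t\ne0$ has $F(t)\ge1$, so $Z_k$ is supported on at most $T^2$ cells. By (b), the corresponding rows of $V_k$ have spectral norm at most $T\sqrt{\eta/s}\le\frac12$. Consequently,

$$
\|Z_k(I-V_kV_k^T)\|_*\ge\|Z_k\|_*-\|Z_kV_k\|_*\ge\tfrac12\|Z_k\|_* .
$$

By (a), the part $Z_{k,t}$ of $Z_k$ in cell $t$ has the form $H_t-\Psi_tA$. We can therefore choose $O_t$ with $\|O_t\|\le1$ and $\langle O_t,Z_{k,t}\rangle\ge\rho(t)$. The concatenation $[F(t)O_t]_{t\in\Gamma_k}$ has spectral norm at most $T$. Pairing it with $Z_k$ gives

$$
T\|Z_k\|_*\ge\sum_{t\in\Gamma_k}F(t)\rho(t),
$$

an instance of the trace norm inequality for partitioned matrices in [1].

We now sum over the good groups and apply Lemma 3.4. Then (3.6) becomes

$$
J(z^*+h)-J(z^*)\ge R\Big(\frac1{532\kappa T}-\sqrt{\frac\eta s}\Big)\sum_t\|H_t\|_* .
$$

The right side is positive, because $h\ne0$ and $532\kappa T\sqrt{\eta/s}=8512\,\theta\kappa\sqrt{\gamma\eta}<1$. ∎

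### 3.4. Rectangular holes

**Lemma 3.5.** *Let $D_S$ be an $L_1\times L_2$ rectangle with $L_1\le L_2\le N$ and $L_1<N$. Then $\Theta/24\le\theta_s(S)\le\Theta$, where*

$$
\Theta=\max\Big\{\frac{L_1}{n\sqrt s},\ \frac{L_1^{3/2}L_2^{1/2}}{nN}\Big\}.
$$

*Proof.* Write $S=[\ell_1]\times[\ell_2]$ with $\ell_i=L_i/n$. The flow $f_1(q)=(q_1+1)\mathbf 1_S(q)$, $f_2=0$ drains $S$ and gives the upper bound.

For the lower bound, let

$$
g(q)=\min\{q_1+1,\ \ell_1-q_1,\ q_2+1,\ \ell_2-q_2\}\,\mathbf 1_S(q). \tag{3.7}
$$

Its sum is at least the integral over $[0,\ell_1]\times[0,\ell_2]$ of the distance to the boundary. That integral is $\ell_1^2\ell_2/4-\ell_1^3/12\ge\ell_1^2\ell_2/6$. Moreover, $|\nabla g|\le1$, and $\nabla g$ is nonzero on at most $4\ell_1\ell_2$ edges. Every draining flow thus satisfies

$$
\ell_1^2\ell_2/6\le-\langle\nabla g,f\rangle\le\min\big\{4\ell_1\ell_2\|f\|_\infty,\ 2\sqrt{\ell_1\ell_2}\,\|f\|_2\big\}.\qquad∎
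$$

*Proof of Corollary 2.7.* For squares and stripes, part 1 follows from Theorem 2.4(1) and Lemma 3.5. Part 2 follows from Example 4.2 and Lemma 3.5.

For part 3, take $g$ from (3.7). Then $G\le3$, and $G$ is supported in a square of side $L+3n\le4L$. Sum (3.1) over all translations $\tau$. The left side is at least $J(z^*)L^3/(6n)$.

Each group contributes to the right side for at most $(W+4L)^2$ values of $\tau$. By Observation 3.1(3) and Cauchy–Schwarz, the right side is at most $5(W+4L)\cdot12L\cdot J(z^*)$. Hence $L^2\le360n(W+4L)$, which proves the claim. ∎

## 4. Examples

We first show that evenly spread groups exist, with $K$ polynomial in $N$. They do not depend on the mask.

**Lemma 4.1.** *Partition $\Gamma$ into classes $\mathcal C$ such that $|\mathcal C|\ge s\ge2$ and $|\mathcal C\cap B|\le\gamma_0|\mathcal C|/b^2$ for all $n\times n$ squares $B$, where $\gamma_0\ge1$. Then there are $K=\lceil9b^2\log N\rceil|\Gamma|$ sets $\Gamma_k$ of size $s$, each inside one class, that satisfy Assumption 2.2(c) with $\gamma=4\gamma_0$.*

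*Proof.* Run $R_0=\lceil9b^2\log N\rceil$ independent rounds. In each round, arrange every class on a circle uniformly at random and take its $|\mathcal C|$ arcs of length $s$. Each point then lies in $R=R_0s$ sets.

Fix $t\in\mathcal C$ and $B$. The contribution of one round to the sum in (c), divided by $s(s-1)$, lies in $[0,1]$. Its mean is

$$
\frac{|(\mathcal C\setminus\{t\})\cap B|}{|\mathcal C|-1}\le\frac{2\gamma_0}{b^2}.
$$

By Chernoff's bound, the total over the rounds exceeds $4\gamma_0R_0/b^2$ with probability at most $\exp(-2\gamma_0R_0/(3b^2))\le N^{-6}$. A union bound over the at most $N^4$ pairs $(t,B)$ completes the proof. ∎

In the examples, $n=4p$.

**Example 4.2 (periodic textures).** Let $w\mid p$, and let $z^*\ne0$ have period $w$ in both directions. For $2\le s\le N^2/w^2$, apply Lemma 4.1 to the single class $\Gamma$. This gives $\gamma=4$.

Take the $\psi_j$ to be $w/p$ times the indicators of the residue classes modulo $w$. Then (a) holds with $\kappa=1$. All cells have the same matrix $X_0$, so $\mathcal H_k(z^*)=[X_0\ \cdots\ X_0]$ and $\eta=1$. Every translate of $D_S$ is therefore restored when $\theta_s(S)\le5\cdot10^{-5}$.

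For $z^*=\mathbf 1_\Gamma$, the $w^2$ columns of $X_0$ are indicators of equal-sized sets that partition the rows. Hence $r_{\rm e}=\bar r=w^2$, $\nu=M=1$ and $N_p/r_{\rm e}=s$. By Theorem 2.4(1), some translate is not restored when $\theta_s(S)>85$.

**Example 4.3 (mosaics).** Fill each block with one of two $n\times n$ tiles whose entries lie in $[1,2]$. The arrangement need not be periodic. We require only that each $2\times2$ pattern of tiles that occurs does so at least $b^2/32$ times.

Take $w=1$. Classify $l\in B_q$ by its offset in $B_q$ and by the pattern on $q+\{0,1\}^2$. Patches in one class are identical, and a class meets an $n\times n$ square at most once. For $2\le N_p\le b^2/32$, Lemma 4.1 gives rank-one groups with $\gamma=128$ and $\eta=1$. Part (a) holds with $\psi_1=z^*/p$ and $\kappa=2$.

For this fixed image and these fixed groups, Theorems 2.6 and 2.4(2) treat each mask separately. The set $D_S$ is restored if $\theta_{N_p}(S)\le4\cdot10^{-6}$, and it is not restored if $\theta_{N_p}(S)>340$.

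**Example 4.4 (plane waves).** Let $z^*(l)=\sum_{j=1}^r\alpha_je^{2\pi i\zeta_j\cdot l/N}$ be real, with distinct $\zeta_j\in\mathbb Z_N^2$ and nonzero $\alpha_j$. Suppose that the matrix $(e^{2\pi i\zeta_j\cdot a/N})_{a\in[p]^2,\,j}$ has full column rank and condition number $\kappa$.

Use one group containing all patches, with $w=p$. Then $s=16b^2$ and $\gamma=1$. Moving the square $[p]^2$ multiplies the columns of the matrix by unimodular constants. Thus (a) holds after rescaling and a unitary change to sines and cosines.

The row space of $\mathcal H_1(z^*)$ lies in the span of the same waves. By (a), each vector in it has at most a fraction $\kappa^2/s$ of its squared norm on any cell, so we may take $\eta=\kappa^2$. Theorem 2.6 and Lemma 3.5 show that every square hole whose side $L$ is a multiple of $n$ is restored if

$$
L^2\le10^{-4}\kappa^{-2}\,nN .
$$

This bound has no further dependence on the rank or the amplitudes.

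## 5. Conclusion and future works

For missing blocks, the best possible performance of (1.1) is described, up to absolute constants, by a draining flow. The group size limits its maximum, and its mean square must stay bounded however large the groups are. These limits concern the convex program. An image in Example 4.2, for instance, is determined among images of that period by one observed block.

Several questions remain. Our constants are far apart, so the results identify orders of growth and do not give thresholds for images of practical size. We have not determined the best dependence on $M$ and $\bar r$ for a single mask. For masks finer than blocks, the flow condition alone cannot ensure uniqueness: if $N$ is even and only pixels with even first coordinate are observed, then $z^*(l)$ and $(-1)^{l_1}z^*(l)$ have the same data and the same objective value. Finally, the corresponding hole size for the weighted nuclear norms of [6] is not addressed here.

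## References

[1] R. Bhatia and F. Kittaneh. Norm inequalities for partitioned operators and an application. *Math. Ann.*, 287:719–726, 1990.

[2] J.-F. Cai, J. K. Choi, J. Li, and G. Yin. Restoration guarantee of image inpainting via low rank patch matrix completion. arXiv:2309.01328, 2023.

[3] T. F. Chan and S. H. Kang. Error analysis for image inpainting. *J. Math. Imaging Vision*, 26:85–103, 2006.

[4] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, 1983.

[5] J. Gillard and K. Usevich. Structured low-rank matrix completion for forecasting in time series analysis. arXiv:1802.08242, 2018.

[6] S. Gu, L. Zhang, W. Zuo, and X. Feng. Weighted nuclear norm minimization with application to image denoising. In *Proc. IEEE CVPR*, pages 2862–2869, 2014.

[7] H. Ji, C. Liu, Z. Shen, and Y. Xu. Robust video denoising using low rank matrix completion. In *Proc. IEEE CVPR*, pages 1791–1798, 2010.

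[8] A. Jung and M. Hulsebos. The network nullspace property for compressed sensing of big data over networks. *Front. Appl. Math. Stat.*, 4, 2018.

[9] E. J. King, G. Kutyniok, and X. Zhuang. Analysis of inpainting via clustered sparsity and microlocal analysis. arXiv:1206.2526, 2012.

[10] W. Li, Y. Li, K. Du, Y. Yu, and G. Liu. Inductive convolution nuclear norm minimization for tensor completion with arbitrary sampling. arXiv:2604.17001, 2026.

[11] G. Liu and W. Zhang. Recovery of future data via convolution nuclear norm minimization. arXiv:1909.03889, 2019.

[12] G. Pólya and G. Szegő. *Isoperimetric Inequalities in Mathematical Physics*. Princeton University Press, 1951.

[13] G. Strang. Maximal flow through a domain. *Math. Programming*, 26:123–143, 1983.

[14] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.*, 170:33–45, 1992.

[15] W. Zhou, F. Zhang, W. Qin, and J. Huang. Robust tensor completion via reflective convolution nuclear norm minimization. arXiv:2610.04979, 2026.
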